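# Excess Delay of Nonparametric Sequential Detection with Bounded Likelihood Ratios via Discounted Coding Redundancy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequential testing of a known null distribution against an unknown member of a class of alternatives, from i.i.d. data. The class is arbitrary, except that its log likelihood ratios are uniformly bounded and its divergences from the null are bounded away from zero. Sreedharan and Sharma built tests for such problems from universal source codes, with the goal of matching the sequential probability ratio test (SPRT) that knows the alternative. We find how closely this goal can be met. Suppose a test must have false alarm probability at most $1/t$ and, against every alternative, the miss probability that the SPRT guarantees with about $t$ samples under the null. If the class has sublinear minimax redundancy, the least number of additional samples under the null has the order of a *discounted* minimax redundancy, in which the $m$th symbol has weight $\sqrt{t/m}$. We also identify this number up to a factor $1+o(1)$. For log densities in a Hölder ball of order $s<1$, its order is $\sqrt t$, $\sqrt t\log t$ or $t^{1/(2s+1)}$ according as $s>1/2$, $s=1/2$ or $s<1/2$. The exact constant is obtained for pregaussian classes and, under a continuity condition, for rough Sobolev balls intersected with a Hölder ball.

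## I. Introduction

In spectrum sensing and intruder detection the distribution of the noise is often known, while that of the signal is not. A detector then has to declare a signal quickly when there is one, and to declare the channel free quickly when there is none. If both distributions are known, the SPRT is optimal for both tasks ([2]). Otherwise a universal source code can stand in for the unknown likelihood, as in the fixed sample size tests of [3] and the one sided sequential procedures of [4].

Sreedharan and Sharma [1] gave a two sided test of this kind for alternatives with $D(P_1\|P_0)\ge\lambda$. On a finite alphabet, with thresholds $\log\beta$ and $-\log\alpha$, its mean delays are asymptotically $2|\log\beta|/\lambda$ under $H_0$ and $|\log\alpha|/(D(P_1\|P_0)-\lambda/2)$ under $H_1$. They extend the test to continuous alphabets by quantization. The goal they state for a universal test ([1, Section III]) is to reach the SPRT delays, $|\log\beta|/D(P_0\|P_1)$ and $|\log\alpha|/D(P_1\|P_0)$. We ask by how many samples every test must miss this goal, mainly under $H_0$.

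Such corrections are understood in several finite dimensional problems. Under $H_1$, the $\log|\log\alpha|$ cost of an unknown parameter goes back to Pollak [5]. When finitely many hypotheses are equally hard to rule out, the mean delay has a square root term whose coefficient is an expected Gaussian maximum ([6], [7]). Its optimality in multiple testing is shown in [8]. Second order exponents on finite alphabets are studied in [9] for sequential tests and in [10] for the Hoeffding test. For general composite hypotheses, first order delays are determined in [11], [12], and [13] proves a central limit theorem for the stopping time of a test of a bounded mean. We know of no earlier result giving the optimal second order delay under $H_0$ for a general nonparametric class.

We give it for all classes with bounded log likelihood ratios, divergence at least $\lambda$ and sublinear redundancy. The answer is again a source coding quantity, but it is not the usual redundancy. The price of rejecting $H_0$ has the order of the minimax sum of the per symbol redundancies. The price of accepting $H_0$ has the order of the minimax sum with weights $\sqrt{t/m}$. This one formula contains the square root law and says what replaces it when it fails.

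The proof passes through soft maxima of empirical processes. For Gaussian processes, maxima and soft maxima are related to rate distortion and coding functionals in [14], [15]. Our Proposition 1 is a counterpart for i.i.d. sampling. Its lower bound uses a finite temperature form of the area identity of Zadik [16] (see also [17]), and its upper bound uses chaining of mutual information ([18], [19]). We connect empirical and Gaussian soft maxima by Lindeberg's replacement method, applied to free energies with an additive error in [20]. Here the error has to be multiplicative.

Section II gives the model. Section III introduces the discounted redundancy and relates it to soft maxima. Section IV determines the optimal excess delay. Section V evaluates it for Hölder and Sobolev classes, and Section VI concludes. The proofs are in the appendices.

## II. Model

The observations $X_1,X_2,\ldots$ are i.i.d. on an arbitrary measurable space. Under $H_0$ their law is a known $P_0$. Densities are taken with respect to $P_0$, so the null density is $1$. Logarithms are natural. Fix $B\ge1$ and $\lambda>0$, and let $\mathcal P_B$ be the set of densities with $|\log f|\le B$. Under $H_1$ the density is an unknown member of a known class
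$$\mathcal C\subset\{f\in\mathcal P_B: D(f\|1)\ge\lambda\}$$
with at least two elements. **These assumptions hold throughout.**

The letters $c,C$ denote positive constants depending only on $B$ and $\lambda$, and so do the constants in $\lesssim$ and $\asymp$. The constants in $O(\cdot)$ and $\Theta(\cdot)$ may depend on $\mathcal C$. Table I lists the main notation.

**Table I.** Notation.

| Notation | Meaning |
|---|---|
| $I_f,\ J_f,\ J_*$ | $D(f\Vert 1)$, $D(1\Vert f)$, $\inf_{f\in\mathcal C}J_f$ |
| $h_f$ | $\log f+J_f$, which is centred under $P_0$ |
| $S_n(v),\ \Vert v\Vert$ | $\sum_{k\le n}v(X_k)$, norm in $L^2(P_0)$ |
| $G$ | Centred Gaussian process with $E[G(u)G(v)]=E_0[uv]$ |
| $R_n,\ A_n$ | Minimax redundancy, discounted minimax redundancy |
| $\Delta_0,\ \Delta_1$ | Excess delays under $H_0$ and $H_1$ |

If $U$ is centred and $|U|\le b$, Taylor's formula gives, with positive constants depending on $b$,
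$$c_bE[U^2]\le\log E[e^U]\le C_bE[U^2],\qquad c_b,C_b\to\tfrac12\ \text{ as } b\to0. \tag{1}$$
Apply this to $U=\log(g/f)+D(f\|g)$ under $P_f$. Variances under $P_f$ and $P_0$ are comparable, so
$$D(f\|g)\asymp\|h_f-h_g\|^2,\qquad f,g\in\mathcal P_B. \tag{2}$$
In particular $c\le J_*\le J_f\le B$ and $\lambda\le I_f\le B$ on $\mathcal C$.

A test consists of a stopping time $N$ and a decision, both possibly randomized. Since $E_0[N]$ does not depend on $f$, the goal $E_0[N]\sim|\log\beta|/J_f$ can hold for alternatives with different $J_f$ only if $\beta$ is read as the miss probability at $f$. For integers $a$ and $t$, we therefore let $\mathcal T(a,t)$ be the set of tests with
$$P_{FA}\le e^{-a},\qquad P_{MD}(f)\le e^{-tJ_f}\quad\text{for all } f\in\mathcal C. \tag{3}$$
An SPRT that knows $f$ meets these two bounds with $E_0[N]\le t+C$ and $E_f[N]\le a/I_f+C$. The excess delays of a test are
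$$\Delta_0=E_0[N]-t,\qquad \Delta_1=\sup_{f\in\mathcal C}\big(E_f[N]-a/I_f\big),$$
and $\Delta_0^*,\Delta_1^*$ are their infima over $\mathcal T(a,t)$. **All statements about delays are for large $t$ and $a\ge\log t$.**

## III. Discounted Redundancy

A sequential code is a sequence $Q=(q_m)$ of conditional densities $q_m(\cdot\,|y_1^{m-1})\in\mathcal P_B$. Under $f$, the redundancy of its $m$th symbol is $E_f[D(f\|q_m)]$. Define
$$R_n=\inf_Q\sup_{f\in\mathcal C}\sum_{m=1}^nE_f[D(f\|q_m)],\qquad A_n=\inf_Q\sup_{f\in\mathcal C}\sum_{m=1}^n\sqrt{\frac nm}\,E_f[D(f\|q_m)].$$

A *prior* will mean a finitely supported distribution $\pi$ on $\mathcal C$. Let $F\sim\pi$, let $Y_1,Y_2,\ldots$ be i.i.d. with density $F$ given $F$, and let $p_m\in\mathcal P_B$ be the conditional density of $Y_m$ given $Y_1^{m-1}$. Put
$$r_m(\pi)=E[D(F\|p_m)],\qquad R_n(\pi)=\sum_{m\le n}r_m(\pi),\qquad A_n(\pi)=\sum_{m\le n}\sqrt{n/m}\;r_m(\pi).$$
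Then $R_n(\pi)=I(F;Y_1^n)$. By exchangeability $r_m(\pi)$ is nonincreasing in $m$, so $r_m(\pi)\le R_m(\pi)/m$.

We use the minimax theorem in the following form ([21]).

**(MM)** Let $g_f$, $f\in\mathcal C$, be real, convex, lower semicontinuous functions on a compact convex set. Suppose that for each prior some point $x$ has $\sum_f\pi(f)g_f(x)\le r$. Then some point $x$ has $g_f(x)\le r$ for all $f$.

The codes of length $n$ form a weakly compact convex subset of $\prod_{m\le n}L^2(P_0^m)$. Each redundancy is convex and norm continuous on it, hence weakly lower semicontinuous. The code $(p_m)$ minimises the $\pi$-average of every term. So (MM) shows that the infima above are attained and that
$$R_n=\sup_\pi R_n(\pi),\qquad A_n=\sup_\pi A_n(\pi).$$
It follows that $R_n/n$ is nonincreasing, that $A_n/\sqrt n$ is positive and nondecreasing, and that
$$R_n\le A_n\le\sqrt n\sum_{m\le n}m^{-3/2}R_m. \tag{4}$$
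Thus $R_n=o(n)$ if and only if $A_n=o(n)$.

The maximum of an empirical process can be far larger than that of the corresponding Gaussian process. The next lemma shows that soft maxima are always comparable.

**Lemma 1.** *Let $v_1,\ldots,v_k$ be centred under $P_0$ with $|v_i|\le b$, let $\pi$ be a probability vector, and put $\Psi(\sigma)=E\log\sum_i\pi_ie^{\sigma G(v_i)}$. Then for all $n$,*
$$\Psi(\sqrt n/K_b)\le E_0\log\sum_i\pi_ie^{S_n(v_i)}\le\Psi(K_b\sqrt n), \tag{5}$$
*where $K_b\ge1$ depends only on $b$, and $K_b\to1$ as $b\to0$.*

*Proof.* See Appendix A.

For a prior let $\Lambda_n^\pi=\log\sum_f\pi(f)e^{S_n(h_f)}$. We will take its mean under the null, whereas $A_n$ concerns coding of data from the alternatives. The two are nevertheless equivalent.

**Proposition 1.** *For all $n$, $\ \sup_\pi E_0[\Lambda_n^\pi]\asymp A_n$.*

*Proof.* See Appendix B.

## IV. Optimal Excess Delay

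Three observations lead to the optimal test.

1. Given a prior, accept $H_0$ as soon as $\sum_f\pi(f)e^{tJ_f}\prod_{k\le n}f(X_k)\le1$. This meets the miss constraints in (3) on average over $\pi$.

2. Let $\zeta_n^\pi$ be the unique real root $z$ of
$$\sum_f\pi(f)\,e^{S_n(h_f)-zJ_f}=1. \tag{6}$$
The rule above stops when $n\ge t+\zeta_n^\pi$. So $\zeta_n^\pi$ measures the additional samples, and we put
$$\Gamma_n=\sup_\pi E_0[\zeta_n^\pi].$$

3. Randomized stopping rules form a compact convex set, so (MM) turns the averaged constraints into constraints for every $f$.

Our main result is the following.

**Theorem 1.**

*(a) Every test in $\mathcal T(a,t)$ has $\Delta_0\ge cA_t-C\sqrt t$.*

*(b) If $R_n=o(n)$, then $\Delta_0^*\le C(A_t+\sqrt t)$ and*
$$\Delta_0^*=(1+o(1))\,\Gamma_t=\Theta(A_t).$$

*Proof.* See Appendix C.

For comparison we record the price under $H_1$. It follows the pattern of [5], and one test attains both optima.

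**Proposition 2.** *If $a\le e^{tJ_*}$, every test in $\mathcal T(a,t)$ has $\Delta_1\ge cR_a-C$. If $R_n=o(n)$, there are tests in $\mathcal T(a,t)$ with both $\Delta_0=(1+o(1))\Delta_0^*$ and $\Delta_1\le C(R_a+1)$.*

*Proof.* See Appendix D.

**Remark 1.** By Theorem 1 and (4), $E_0[N]\sim t$ is attainable if and only if $R_n=o(n)$. So the goal of [1] under $H_0$ can be met uniformly over $\mathcal C$ exactly when $\mathcal C$ has a uniformly universal code.

**Remark 2.** For finite alphabets, [1, Theorems 1 and 2] give $E_0[N]\sim2|\log\beta|/\lambda$ and $P_{MD}(f)=O(\beta^\vartheta)$, where $\vartheta>0$ solves $\vartheta(\lambda/2+\epsilon)=-\log E_0[f^{1-\vartheta}]$. By Jensen's inequality $\vartheta\lambda/2\le(1-\vartheta)J_f$. These guarantees therefore correspond to $t\le(1-\vartheta+o(1))E_0[N]$, an excess delay at least linear in $t$. Theorem 1 reduces it to order $A_t$ and shows that no test does better.

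**Remark 3.** The lower bounds remain valid for any class containing $\mathcal C$, bounded or not. They also hold for decentralized schemes such as those of [1], with $X_k$ the vector of observations at the local nodes. Indeed, the noise of the reporting channel is only a randomization.

Next we determine when the square root law holds. Let $u_f=h_f/J_f$ and
$$w=\sup_{T\subset\mathcal C\text{ finite}}E\Big[\max_{f\in T}G(u_f)\Big].$$
The set $\{u_f\}$ is *pregaussian* if $G$ has a version with bounded, uniformly continuous paths on it ([25]). We do not need it to be a Donsker class.

**Theorem 2.** *We have $w>0$, and $\Delta_0^*=O(\sqrt t)$ if and only if $w<\infty$. If $\{u_f:f\in\mathcal C\}$ is pregaussian, then $\Delta_0^*=(w+o(1))\sqrt t$.*

*Proof.* See Appendix E.

## V. Continuous Alphabet

Let $P_0$ be uniform on $[0,1]$. Any continuous null on the line is reduced to this one by its distribution function. A bounded centred function $h$ determines the density $f=e^h/E_0[e^h]$, with $h_f=h$. Both $I_f$ and $J_f$ are continuous in $h$ for the supremum norm.

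### A. Hölder classes

Let $\mathcal H(s,H,\lambda)$ be the set of densities with $I_f\ge\lambda$ and $|\log f(x)-\log f(y)|\le H|x-y|^s$. These satisfy $|\log f|\le H$.

**Theorem 3.** *Let $0<s<1$, let $\mathcal C=\mathcal H(s,H,\lambda)$, and suppose that some member has $I_f>\lambda$. Then*
$$\Delta_0^*=\begin{cases}(w+o(1))\sqrt t,& s>1/2,\\ \Theta(\sqrt t\,\log t),& s=1/2,\\ \Theta\big(t^{1/(2s+1)}\big),& s<1/2.\end{cases}$$
*If $a\le e^{tJ_*}$, then $\Delta_1^*=\Theta(a^{1/(2s+1)})$ in all three cases.*

*Proof.* See Appendix F.

Thus, for $a=t$, accepting $H_0$ has a cost of strictly larger order than rejecting it exactly when $s\ge1/2$.

### B. Rough Sobolev classes

The constant can also be found beyond the square root regime. Let $0<s'<s<1/2$ and $\gamma=1/(2s+1)$. Put
$$\varphi_j(x)=\sqrt2\cos(\pi jx),\qquad |v|_s^2=\sum_{j\ge1}j^{2s}\langle v,\varphi_j\rangle^2,$$
and, for fixed $H$ and $M$,
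$$\mathcal S(\lambda)=\{f\in\mathcal H(s',H,\lambda):|h_f|_s^2\le M\},\qquad V(\lambda)=\sup_{f\in\mathcal S(\lambda)}\frac{(M-|h_f|_s^2)^\gamma}{J_f}.$$
We set $V=0$ when the class is empty. Since $V$ is monotone, it is continuous except at countably many points.

**Theorem 4.** *Let $\mathcal C=\mathcal S(\lambda)$, where $V$ is positive and continuous at $\lambda$. Then*
$$\lim_{t\to\infty}\frac{\Delta_0^*}{t^{1/(2s+1)}}=\kappa_sV(\lambda),\qquad \kappa_s=\Big(s+\frac12\Big)\Big(\frac{2s}{1-2s}\Big)^{2s/(2s+1)}.$$

*Proof.* See Appendix G.

As in Pinsker's theorem (see [26]), a nearly least favourable prior is Gaussian. It spends the unused Sobolev energy of a fixed alternative on frequencies of order $t^\gamma$.

## VI. Conclusions

For classes with bounded log likelihood ratios, divergence at least $\lambda$ and sublinear redundancy, we have found how close a universal sequential test can come to the SPRT. The excess delay has the order of the discounted redundancy under $H_0$ and, up to an additive constant, of the ordinary redundancy under $H_1$. The optimal acceptance rule comes from a minimax argument, and we do not give an efficient implementation. We also leave open the upper bounds for unbounded likelihood ratios and for noisy reporting channels.

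## Appendix A: Proof of Lemma 1

First let $n=1$. Subtracting $\sum_j\pi_jv_j$ from every $v_i$ changes none of the terms in (5). So assume $\sum_i\pi_iv_i=0$ and $|v_i|\le2b$, and put $W=\sum_i\pi_i\|v_i\|^2$. For each $x$, apply (1) to $v_i(x)$ with $i\sim\pi$. This shows that the middle term of (5) lies in $[c_{2b}W,\,C_{2b}W]$.

By Jensen's inequality,
$$\Psi(\sigma)\le\log\sum_i\pi_ie^{\sigma^2\|v_i\|^2/2}\le e^{2\sigma^2b^2}\sigma^2W/2.$$
This gives the left inequality, with a constant tending to one as $b\to0$.

For the right inequality let $\psi(x)=e^x-1-x$ and $U=\sum_i\pi_i\psi(G(v_i))\ge0$. Since $\sum_i\pi_iG(v_i)=0$, we have $\Psi(1)=E\log(1+U)$. The bound
$$\log(1+U)\ge\frac12\sum_i\pi_i\min\{1,\psi(G(v_i))\}\ge\frac16\sum_i\pi_i\min\{1,G(v_i)^2\}$$
gives $\Psi(1)\ge c_b'W$ with $c_b'>0$. For small $b$ we also have $E[U]\ge W/2$ and $E[U^2]\le\sum_i\pi_iE[\psi(G(v_i))^2]=O(b^2)W$. Hence $\log(1+U)\ge U-U^2/2$ gives $\Psi(1)\ge(1-O(b^2))W/2$. Finally $\Psi$ is convex and $\Psi(0)=0$, so $\Psi(K)\ge K\Psi(1)$ for $K\ge1$. This proves (5) for $n=1$ and every $\pi$.

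For general $n$, write $\sqrt n\,G$ as a sum of $n$ independent copies of $G$, and replace the observations by scaled copies one at a time. Conditionally on the other $n-1$ summands, each replacement is the case $n=1$ with a different probability vector. $\square$

## Appendix B: Proof of Proposition 1

*Upper bound.* Fix $\pi$ and let $X_1^n$ follow the null. Given $X_1^n$, draw $F$ from $\mu(f)\propto\pi(f)e^{S_n(h_f)}$. Then
$$E_0[\Lambda_n^\pi]=E[S_n(h_F)]-E[D(\mu\|\pi)]\le E[S_n(h_F)]-I(F;X_1^n). \tag{7}$$
Let $\nu$ be the law of $F$. Given $F$, draw $Y_1,Y_2,\ldots$ i.i.d. from $F$, independently of $X_1^n$. Let $p_m$ be the predictive densities for the prior $\nu$. Take $L$ with $2^L\le n<2^{L+1}$, and put $k_j=h_{p_{2^j}}$ for $0\le j\le L$. By (2),
$$E\|h_F-k_j\|^2\lesssim r_{2^j}(\nu)\le2^{-j}R_{2^j}(\nu).$$

Let $v$ be a centred function, bounded by $4B$ and determined by a random element $U$. The variable $\exp\{\eta S_n(v)-n\log\int e^{\eta v}dP_0\}$ has mean one if $U$ and $X_1^n$ are made independent. So the Donsker–Varadhan inequality and (1) give, for $0<\eta\le1$,
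$$E[S_n(v)]\le\eta^{-1}I(U;X_1^n)+C\eta n\,E\|v\|^2. \tag{8}$$

For $j<L$ take $v=k_{j+1}-k_j$, $U=Y_1^{2^{j+1}}$ and $\eta=\sqrt{2^j/n}$. By data processing, $I(U;X_1^n)\le I(U;F)\le2R_{2^j}(\nu)$. Hence
$$E[S_n(k_{j+1}-k_j)]\lesssim\sqrt{n/2^j}\,R_{2^j}(\nu).$$
Next take $v=h_F-k_L$, $U=(F,Y_1^n)$ and $\eta=1$. This gives
$$E[S_n(h_F-k_L)]\le I(F;X_1^n)+CR_{2^L}(\nu).$$
The function $k_0$ is not random, so $E[S_n(k_0)]=0$. On adding these bounds, the mutual information in (7) cancels. Exchanging the order of summation,
$$E_0[\Lambda_n^\pi]\lesssim\sum_{j\le L}\sqrt{n/2^j}\sum_{m\le2^j}r_m(\nu)\le4A_n(\nu).$$

*Lower bound.* Fix $\pi$, and regard the functions $h_f$ in its support as vectors of a Euclidean space. Then $G(h)=\langle h,Z\rangle$ with $Z$ standard Gaussian. Put $K=K_{2B}$ and $\sigma=\sqrt n/K$. By Lemma 1 it suffices to prove $A_n(\pi)\lesssim\Psi(\sigma)$.

Let $F\sim\pi$ be independent of $Z$, and define
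$$O_\rho=\rho h_F+Z,\qquad i(\rho)=I(F;O_\rho),\qquad \mathrm{mmse}(\rho)=E\|h_F-E[h_F|O_\rho]\|^2.$$
The function $\mathrm{mmse}$ is nonincreasing, and by the I-MMSE formula ([23]),
$$i(\rho)=\int_0^\rho x\,\mathrm{mmse}(x)\,dx\ge\tfrac12\rho^2\,\mathrm{mmse}(\rho). \tag{9}$$

*Step 1.* Let
$$\xi(\rho)=E\log\sum_g\pi(g)\exp\Big\{\sigma\langle h_g-h_F,Z\rangle-\frac{\sigma\rho}2\|h_g-h_F\|^2\Big\}.$$
Then $\xi(0)=\Psi(\sigma)$ and $\xi(\sigma)=-i(\sigma)$. Also
$$-\xi'(\rho)=\frac\sigma2E\sum_g\mu_\rho(g)\|h_g-h_F\|^2,\qquad \mu_\rho(g)\propto\pi(g)e^{\sigma\langle h_g,O_\rho\rangle-\sigma\rho\|h_g\|^2/2}.$$
The weights $\mu_\rho$ depend only on $O_\rho$, so $-\xi'(\rho)\ge\sigma\,\mathrm{mmse}(\rho)/2$. Therefore
$$\Psi(\sigma)+i(\sigma)\ge\frac\sigma2\int_0^\sigma\mathrm{mmse}(\rho)\,d\rho. \tag{10}$$

*Step 2.* For any coupling of $F\sim\pi$ with a standard Gaussian $Z'$, the Gibbs variational inequality, applied to the law of $F$ given $Z'$, yields
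$$\Psi(\sigma)\ge\sigma E\langle h_F,Z'\rangle-I(F;Z'). \tag{11}$$
Observe the process $uh_F+W_u$, where $W$ is a standard Brownian motion independent of $F$. Its path up to time $u$ is statistically equivalent to $O_{\sqrt u}$. Let $\hat h_u$ be the conditional mean of $h_F$ given this path. By the innovation theorem ([24, Chapter 7]),
$$\widetilde W_u=W_u+\int_0^u(h_F-\hat h_x)\,dx$$
is a standard Brownian motion adapted to the observation. Take $Z'=\widetilde W_{\sigma^2}/\sigma$. Then $I(F;Z')\le i(\sigma)$, and by (9),
$$\sigma E\langle h_F,Z'\rangle=\int_0^{\sigma^2}\mathrm{mmse}(\sqrt u)\,du=2i(\sigma).$$
So $\Psi(\sigma)\ge i(\sigma)$. With (10), we obtain $\Psi(\sigma)\ge\frac\sigma4\int_0^\sigma\mathrm{mmse}(\rho)\,d\rho$.

*Step 3.* Let $\rho=\sqrt m/K$, and let $Y_1^m$ and $O_\rho$ be independent given $F$. Draw $F'$ afresh from the posterior given $O_\rho$, so that $E\|h_F-h_{F'}\|^2=2\,\mathrm{mmse}(\rho)$. By (2) and (9),
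$$R_m(\pi)\le i(\rho)+I(F;Y_1^m|O_\rho)\le i(\rho)+mE[D(F\|F')]\lesssim i(\rho).$$
Since $\sum_{m\ge y}m^{-3/2}\le3/\sqrt y$ for $y>0$, it follows from (9) that
$$A_n(\pi)\le\sqrt n\sum_{m\le n}\frac{R_m(\pi)}{m^{3/2}}\lesssim\sqrt n\int_0^\sigma x\,\mathrm{mmse}(x)\sum_{m\ge K^2x^2}m^{-3/2}\,dx\lesssim\sigma\int_0^\sigma\mathrm{mmse}(x)\,dx.$$
Step 2 completes the proof. $\square$

## Appendix C: Proof of Theorem 1

We write $\zeta_n$ and $\Lambda_n$ when the prior is fixed. All filtrations include the randomization of the test.

*Step 1: the process $\zeta_n$.* By (6), $\mu_n(f)=\pi(f)e^{S_n(h_f)-\zeta_nJ_f}$ is a prior. The increment $\zeta_{n+k}-\zeta_n$ equals $\zeta_k^{\mu_n}$ computed from $X_{n+1}^{n+k}$. For any prior $\mu$ we have $|\zeta_1^\mu|\le2B/J_*$. Jensen's inequality gives $\zeta_1^\mu\ge\sum_f\mu(f)h_f(X_1)/\sum_f\mu(f)J_f$, and the right side has mean zero.

Hence under $P_0$, $\zeta_n$ is a submartingale with increments bounded by $C$, and
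$$E_0[\zeta_{n+k}-\zeta_n\,|\,X_1^n]\le\Gamma_k. \tag{12}$$
In particular $\Gamma_n$ is nondecreasing and subadditive.

*Step 2: the size of $\Gamma_n$.* Suppose $J_f\in[J',J'']$ on the support of $\pi$, where $J'\ge J_*$. Then $\Lambda_n=\log\sum_f\mu_n(f)e^{\zeta_nJ_f}$ is $\zeta_n$ times a number in $[J',J'']$. Also $\Lambda_n\ge S_n(\sum_f\pi(f)h_f)$, so the negative part of $\Lambda_n$ has mean at most $2B\sqrt n$. Thus
$$E_0[\Lambda_n]/J''-C\sqrt n\le E_0[\zeta_n]\le E_0[\Lambda_n]/J'+C\sqrt n. \tag{13}$$
By Proposition 1,
$$cA_n-C\sqrt n\le\Gamma_n\le C(A_n+\sqrt n). \tag{14}$$

If $\pi$ is uniform on a finite set $T$, each term of (6) is at most one, so $\zeta_n\ge\max_{f\in T}S_n(u_f)-J_*^{-1}\log|T|$. The central limit theorem and boundedness of second moments give
$$\liminf_n\Gamma_n/\sqrt n\ge w. \tag{15}$$
If $u_f=u_g$, then $g=f^x$ for some $x>0$. The map $x\mapsto E_0[f^x]$ is strictly convex and equals one at $0$ and $1$, so $g=f$. Hence $w>0$.

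Now (14), (15) and $A_n\ge\sqrt nA_1$ give $\Gamma_n=\Theta(A_n)$. Since $A_n/\sqrt n$ is nondecreasing, there is a constant $C'$ depending on $\mathcal C$ such that, for large $t$,
$$\Gamma_k\le C'\sqrt{k/t}\;\Gamma_t,\qquad k\le t. \tag{16}$$

*Step 3: early acceptance is unlikely.* Put $t'=t-\lceil t^{2/3}\rceil$. Let $\mathcal A\subset\{N<\infty\}$ be an event determined at a stopping time $N$, with $P_f(\mathcal A)\le e^{-tJ_f}$ for some $f\in\mathcal C$. Put $x=(t-t')J_f/2$. If $N\le t'$ and $\min_{n\le t'}S_n(h_f)>-x$, the likelihood ratio at time $N$ is at least $e^{-x-t'J_f}$. A change of measure and Hoeffding's maximal inequality give
$$P_0(\mathcal A,\,N\le t')\le e^{-x}+e^{-x^2/(2B^2t)}\le2e^{-ct^{1/3}}. \tag{17}$$

*Step 4: lower bound.* Take a test in $\mathcal T(a,t)$ with $E_0[N]<\infty$, and let $\mathcal A$ be the event that it accepts $H_0$. Fix a prior. For every $z$,
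$$\sum_f\pi(f)e^{S_N(h_f)-zJ_f}=\sum_f\mu_N(f)e^{(\zeta_N-z)J_f}\ge J_*(\zeta_N-z)^+.$$
For $z=N$ the left side is a stopped likelihood ratio, with mean at most one. For $z=N-t$ its integral over $\mathcal A$ is $\sum_f\pi(f)e^{tJ_f}P_f(\mathcal A)\le1$. Therefore
$$E_0[\zeta_N-N+t]\le E_0[(\zeta_N-N+t)^+;\mathcal A]+E_0[(\zeta_N-N)^+]+te^{-a}\le2/J_*+1.$$
So $\Delta_0\ge E_0[\zeta_N]-C$. By optional stopping, (17) and $te^{-a}\le1$,
$$E_0[\zeta_N]\ge E_0[\zeta_{N\wedge t'}]\ge E_0[\zeta_{t'}]-Ct\,P_0(N<t')\ge E_0[\zeta_{t'}]-C.$$
Taking the supremum over priors,
$$\Delta_0\ge\Gamma_{t'}-C. \tag{18}$$
For large $t$ we have $t'\ge t/2$, so $\Gamma_{t'}\ge\Gamma_t/2$, and (14) proves (a). Also $\Gamma_{t'}\ge\Gamma_t-\Gamma_{t-t'}=(1-o(1))\Gamma_t$ by (16).

*Step 5: a rule for each prior.* Assume $R_n=o(n)$. Then $\Gamma_n=o(n)$ by (4) and (14). Let $\tau=\inf\{n\ge1:n-\zeta_n\ge t\}$. A change of measure at time $\tau$ gives
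$$\sum_f\pi(f)e^{tJ_f}P_f(\tau<\infty)\le1. \tag{19}$$
So (17) applies to $\{\tau<\infty\}$ for some $f$, and $E_0[(t-\tau)^+]\le t^{2/3}+C$.

Fix $n\ge t$, and put $\tau'=\tau\wedge n$ and $y=E_0[\tau']-t$. The increments are bounded, so $\tau'-\zeta_{\tau'}\le t+C$. Round $\tau'$ up to the first of the times $t,\,t+k,\,t+2k,\ldots$ that is at least $\tau'$. Optional stopping and (12) give
$$y\le C+\Gamma_t+\Gamma_k\,E_0\Big\lceil\frac{(\tau'-t)^+}k\Big\rceil\le C+\Gamma_t+\Gamma_k+\frac{\Gamma_k}k\,(y+t^{2/3}+C).$$
Take $k=\lceil\eta t\rceil$ with $0<\eta<1$. Since $\Gamma_k/k\to0$, (16) gives $y\le(1+C'\sqrt\eta+o(1))\Gamma_t$, uniformly in $n$ and $\pi$. As $\eta$ is arbitrary,
$$\bar t:=\sup_\pi E_0[\tau]\le t+(1+o(1))\Gamma_t.$$

*Step 6: removing the prior.* Describe a randomized stopping time by $\phi_n(x_1^n)$, the conditional probability of stopping at time $n$. Consider the sequences with $\phi_n\ge0$, $\sum_{k\le n}\phi_k\le1$ for all $n$, and
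$$\sum_{n\ge0}\Big(1-\sum_{k\le n}E_0[\phi_k]\Big)\le\bar t.$$
They form a convex set, which is compact in the product of the weak topologies of $L^2(P_0^n)$. Each is realised by $N^0=\inf\{n:\sum_{k\le n}\phi_k\ge U\}$, where $U$ is an independent uniform variable, and then $E_0[N^0]\le\bar t$. The function
$$g_f(\phi)=e^{tJ_f}\sum_nE_0\Big[\phi_n\prod_{k\le n}f(X_k)\Big]=e^{tJ_f}P_f(N^0<\infty)$$
is finite, affine and lower semicontinuous. By (19) and (MM), there is a single $N^0$ with
$$E_0[N^0]\le t+(1+o(1))\Gamma_t,\qquad P_f(N^0<\infty)\le e^{-tJ_f}\quad\text{for all } f\in\mathcal C.$$

Let $N^1$ be any stopping time with $P_0(N^1<\infty)\le e^{-a}$. Stop at $N=\min(N^0,N^1)$, and decide $H_1$ if $N^1\le N^0$ and $H_0$ otherwise. This test is in $\mathcal T(a,t)$ and has $\Delta_0\le(1+o(1))\Gamma_t$. Together with Steps 2 and 4, this proves (b). $\square$

## Appendix D: Proof of Proposition 2

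*Lower bound.* We may assume $E_f[N]<\infty$ for all $f$. Draw $F$ from a prior $\pi$ and the observations from $F$. By Wald's identity,
$$\sum_f\pi(f)I_fE_f[N]=\sum_{m\ge1}E[D(F\|p_m);N\ge m]+E\sum_{m\le N}\log p_m(X_m).$$
Put $\beta=e^{-tJ_*}\le1/a$. The last term is the divergence between the laws of the stopped data under the mixture and under the null. By data processing it is at least $(1-\beta)a-\log2\ge a-2$.

Let $k=\lfloor a/(2B)\rfloor$. Likelihood ratios up to time $k$ are at most $e^{a/2}$, so $P(N<k)\le\beta+e^{-a/2}$. Since $D(F\|p_m)\le2B$, the first term is at least $R_k(\pi)-2Bk\,P(N<k)\ge R_k(\pi)-2$. Hence
$$\Delta_1\sum_f\pi(f)I_f\ge R_k(\pi)-4\ge(k/a)R_a(\pi)-4.$$
The bound follows from $\lambda\le I_f\le B$.

*Upper bound.* Use a code attaining $R_a$, restarted after every $a$ symbols. As in [1], [4], but with no drift correction, let
$$N^1=\inf\Big\{n:\sum_{m\le n}\log q_m(X_m)\ge a\Big\}.$$
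The product of the $q_m$ is a $P_0$-martingale, so $P_0(N^1<\infty)\le e^{-a}$. Let $N'=N^1\wedge n$. Each block that is started has conditional expected redundancy at most $R_a$. Thus
$$I_fE_f[N']\le a+B+E_f\sum_{m\le N'}D(f\|q_m)\le a+B+R_a\big(E_f[N']/a+1\big).$$
Once $R_a\le\lambda a/2$, letting $n\to\infty$ gives $E_f[N^1]\le a/I_f+C(R_a+1)$. Use this $N^1$ in Step 6 of Appendix C. $\square$

## Appendix E: Proof of Theorem 2

Appendix C shows that $w>0$, and (15) and (18) give $\liminf\Delta_0^*/\sqrt t\ge w$.

For the upper bound, take a finite $T\subset\mathcal C$ and a map $f\mapsto f'\in T$. Let $\omega$ be the supremum, over finite subsets of $\mathcal C$, of $E\max_f|G(u_f-u_{f'})|$. Put $v_f=J_f(u_f-u_{f'})$. Then $h_f=J_fu_{f'}+v_f$ and $|v_f|\le C$. For a prior define
$$z_0=\max_{g\in T}S_n(u_g),\qquad z_1=J_*^{-1}\log\Big(1+\sum_f\pi(f)e^{S_n(v_f)}\Big).$$
At $z=z_0+z_1$ the left side of (6) is at most one, so $\zeta_n\le z_0+z_1$. Apply Lemma 1 to the $v_f$ together with the zero function, giving the latter weight $1/2$. This yields $E_0[z_1]\le C(1+\omega\sqrt n)$. Hence
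$$\limsup_n\Gamma_n/\sqrt n\le w+C\omega.$$

If $w<\infty$, take $T$ to be a single point, so that $\omega\le2w$. Then $\Gamma_n=O(\sqrt n)$, and (4) and (14) give $R_n=o(n)$. Theorem 1(b) now gives $\Delta_0^*=O(\sqrt t)$.

A pregaussian set is totally bounded, and the supremum of $|G|$ on it is integrable ([25]). Mapping each $u_f$ to a nearest point of a fine net therefore makes $\omega$ arbitrarily small, by dominated convergence. So $\Gamma_n/\sqrt n\to w$. $\square$

## Appendix F: Proof of Theorem 3

The Hölder ball has an $\epsilon$-net in the supremum norm with logarithmic size $O(\epsilon^{-1/s})$ (Kolmogorov and Tikhomirov; see [25]). As in [22], let $F'$ be the net point nearest to $F$. By (2),
$$R_n(\pi)\le H(F')+nE[D(F\|F')]=O(\epsilon^{-1/s}+n\epsilon^2),$$
where $H(F')$ is the entropy of $F'$. Thus $R_n=O(n^{1/(2s+1)})$, and $r_m(\pi)=O(m^{-2s/(2s+1)})$ uniformly in $\pi$.

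For the converse we need one prior that is hard at all times $m\le n$. Take a member with $I_f>\lambda$ and shrink its $h_f$ slightly. This gives a function $h^*$ for which both constraints are strict. Let $\chi(x)=\sin(2\pi x)\mathbb I\{0\le x\le1\}$. With independent uniform signs $\varepsilon_{jk}$, put
$$h_F(x)=h^*(x)+\eta\sum_{j=0}^n2^{-js}\sum_{k=0}^{2^j-1}\varepsilon_{jk}\,\chi(2^jx-k).$$
For $0<s<1$ we have $\sum_j2^{-js}\min(1,2^jy)=O(y^s)$. So the perturbation has supremum norm and Hölder constant $O(\eta)$, uniformly in $n$. For a small fixed $\eta$ this defines a prior $\pi$ on $\mathcal C$.

Given $m\le n$, let $j$ be the least integer with $2^{j(2s+1)}\ge m$. By (2), $r_m(\pi)\gtrsim E\|h_F-h_{p_m}\|^2$. Condition on the signs at all other levels. The $2^j$ terms at level $j$ are orthogonal, each with squared norm $\eta^22^{-j(2s+1)}/2$. Changing one of their signs changes the law of $Y_1^{m-1}$ by divergence at most $C\eta^2$. For small $\eta$ the total variation distance is then at most $1/2$.

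Hence any guess of that sign is wrong with probability at least $1/4$. Summing the resulting squared errors (Assouad's argument, [26]) gives
$$r_m(\pi)\gtrsim\eta^22^{-2js}\gtrsim\eta^2m^{-2s/(2s+1)}.$$
Therefore
$$R_n=\Theta\big(n^{1/(2s+1)}\big),\qquad A_n=\Theta\Big(\sqrt n\sum_{m\le n}m^{-\frac12-\frac{2s}{2s+1}}\Big).$$
Theorem 1 and Proposition 2 give all the stated orders.

For $s>1/2$ the $u_f$ lie in a Hölder ball, whose entropy integral is bounded by a multiple of $\int_0^1\epsilon^{-1/(2s)}d\epsilon<\infty$. By Dudley's theorem ([25]) they form a pregaussian set, and Theorem 2 applies. $\square$

## Appendix G: Proof of Theorem 4

The class lies in a Hölder ball, so $R_n=o(n)$ by Appendix F. By Theorem 1 it suffices to show that $\Gamma_n/n^\gamma\to\kappa_sV(\lambda)$. Terms of order $\sqrt n$ are negligible because $\gamma>1/2$.

For $\sigma,M'>0$ define $d$, $\alpha_j$ and $Z_j$ by
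$$d^{2s+1}=\frac{1-2s}{2s}\,\sigma^2M',\qquad \alpha_j=\big((d/j)^{2s}-1\big)^+,\qquad Z_j=G(\varphi_j). \tag{20}$$
We will use
$$\int_0^1(x^{-2s}-1)\,dx=\frac{2s}{1-2s},\qquad \int_0^1\log x^{-2s}\,dx=2s,\qquad \frac{s(1+2s)}{1-2s}\,d=\kappa_s(\sigma^2M')^\gamma. \tag{21}$$

*Step 1: a Gaussian bound.* Let finitely many centred functions satisfy $|v_i|_s^2\le M'$, and put $U=\frac12\sum_j\alpha_jZ_j^2$. For any weights, Jensen's inequality gives
$$\Psi(\sigma)\le E[U]+\max_i\log E\big[e^{\sigma G(v_i)-U}\big]=\frac12\sum_j\big(\alpha_j-\log(1+\alpha_j)\big)+\max_i\frac{\sigma^2}2\sum_j\frac{\langle v_i,\varphi_j\rangle^2}{1+\alpha_j}.$$
The first sum has decreasing terms and is bounded by the corresponding integral. In the second, $1/(1+\alpha_j)\le(j/d)^{2s}$. By (20) and (21),
$$\Psi(\sigma)\le\frac{2s^2d}{1-2s}+\frac{\sigma^2M'}{2d^{2s}}=\kappa_s(\sigma^2M')^\gamma. \tag{22}$$

*Step 2: upper bound.* By the Arzelà–Ascoli theorem, $\{h_f:f\in\mathcal C\}$ is compact in the supremum norm. Partition it into finitely many cells of diameter at most $b$. Fix $k$, and let
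$$M_k(f)=M-\sum_{j\le k}j^{2s}\langle h_f,\varphi_j\rangle^2.$$

Consider a prior on one cell. Subtracting a fixed member of the cell from every $h_f$ changes neither $E_0[\Lambda_n]$ nor $\Psi$. So Lemma 1 gives $E_0[\Lambda_n]\le\Psi(\sigma)$ with $\sigma=K_b\sqrt n$. The first $k$ coordinates contribute at most $\sigma\sqrt{Mk}$ to $\Psi(\sigma)$, and (22) bounds the rest. By (13),
$$E_0[\zeta_n]\le\kappa_s(K_b^2n)^\gamma\,\frac{\sup_{\rm cell}M_k(f)^\gamma}{\inf_{\rm cell}J_f}+O(\sqrt n).$$

For a general prior, $\zeta_n$ is at most the largest of the roots for the conditional priors on the cells. Changing one observation changes each root by at most $C$, so each has variance at most $Cn$ by the Efron–Stein inequality. Hence the mean of the largest root exceeds the largest mean by $O(\sqrt n)$. Letting $n\to\infty$ and then $b\to0$,
$$\limsup_n\Gamma_n/n^\gamma\le\kappa_s\max_{f\in\mathcal C}M_k(f)^\gamma/J_f.$$
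The functions $M_k(f)^\gamma/J_f$ are continuous on a compact set and decrease with $k$. So their maxima decrease to the maximum of their limit, which is $V(\lambda)$.

*Step 3: lower bound.* Fix $\epsilon\in(0,1)$. By continuity of $V$, and after shrinking $h_f$ slightly, we can choose $f^*\in\mathcal C$ satisfying all three constraints strictly and with
$$(M')^\gamma/J_{f^*}\ge(1-\epsilon)V(\lambda),\qquad M'=M-|h_{f^*}|_s^2.$$
Use this $M'$ and $\sigma=\sqrt n/(1+\epsilon)$ in (20). With further independent standard Gaussians $Z_j'$, put
$$v=\frac1\sigma\sum_{\epsilon d\le j\le d}\big(\alpha_jZ_j+\sqrt{\alpha_j}\,Z_j'\big)\varphi_j.$$
All sums below are over this range, on which $\alpha_j\le\epsilon^{-2s}$.

The variable $|v|_s^2$ has variance $O(1/d)$ and mean $\sigma^{-2}d^{2s}\sum_j\alpha_j$. By (20) and (21), the mean tends to a limit smaller than $M'$. The Sobolev energy of $h_{f^*}$ at frequencies above $\epsilon d$ tends to zero. So $|h_{f^*}+v|_s^2\le M$ with probability tending to one.

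Each $v(x)$ is Gaussian with variance $O(d^{-2s})$, and Bernstein's inequality for trigonometric polynomials gives $\|v'\|_\infty\le\pi d\|v\|_\infty$. A union bound on a grid of $O(d)$ points shows that $\|v\|_\infty\le d^{-s}\log d$ with probability tending to one. The Hölder constant of $v$ of order $s'$ is then $O(d^{s'-s}\log d)\to0$. Thus, on an event of probability tending to one, $h_{f^*}+v$ defines a member of $\mathcal C$ and $\|v\|_\infty\le d^{-s}\log d$.

On this event, round $v$ to a finite set of functions with the same two properties, with $L^2$ error at most $1/(\sigma d)$. Off the event, replace $v$ by zero. Call the result $\tilde v$, and take as prior the law of the density given by $h_{f^*}+\tilde v$. Identify functions with their coefficient vectors, and write $Z=(Z_j)$. By data processing,
$$I(\tilde v;Z)\le I(v;Z)=\tfrac12\sum_j\log(1+\alpha_j).$$
Since $E[(\sigma\langle v,Z\rangle)^2]=O(d^2)$, the Cauchy–Schwarz inequality gives $\sigma E\langle\tilde v,Z\rangle=\sum_j\alpha_j-o(d)$.

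The common term $S_n(h_{f^*})$ has mean zero. For large $n$, Lemma 1 applies to the values of $\tilde v$ with $K_b\le1+\epsilon$. As $\Psi$ is nondecreasing, (11) yields
$$E_0[\Lambda_n]\ge\Psi(\sigma)\ge\sum_j\Big(\alpha_j-\tfrac12\log(1+\alpha_j)\Big)-o(d).$$
By (21), the last sum divided by $d$ tends to $s(1+2s)/(1-2s)$ as $n\to\infty$ and then $\epsilon\to0$. On the support of the prior, $J_f\to J_{f^*}$ uniformly. So (13) and (21) give $\liminf_n\Gamma_n/n^\gamma\ge\kappa_sV(\lambda)$. $\square$
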